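\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varphi^{\#}}

\begin{document}

\title{Minimum distance estimators, duality and uniform consistency in exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Most estimators of a parametric distribution minimize a criterion which involves the data and the candidate distribution, but not the rest of the model. We prove that no such criterion, if it is continuous in total variation and is minimized up to a prescribed positive tolerance, is uniformly consistent in Hellinger distance on all curved exponential families. It fails on some discrete subset of a three-parameter family and on some smooth curve in a four-parameter family. Minimum dual $\varphi$-divergence estimators can escape this obstruction, because their criterion contains a supremum over the model. For $\varphi$ of class $C^2$ with $\varphi''>0$, we prove that they are uniformly consistent on all exponential families, curved or full, if and only if $x\varphi'(x)-\varphi(x)$ is bounded. No power divergence satisfies this condition.
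\end{abstract}

\section{Introduction}

\subsection{Context and scope}

This note asks which minimum divergence methods can be trusted on every exponential family. The dual formula for $\varphi$-divergences \cite{LV,BK} leads to estimators which need neither smoothing nor grouping. The price is an inner supremum over the model. Broniatowski \cite{Br} argued that in regular exponential families all these estimators reduce to the maximum likelihood estimator (MLE), and saw in this a strong motivation for the MLE. One may then wonder whether, in exponential models, the supremum achieves anything that an ordinary minimization could not.

Call a criterion \emph{model-free} if it is a function $D_n(P,X_1,\dots,X_n)$ of the candidate distribution $P$ and of the sample only. This covers the likelihood, minimum distance criteria in the sense of Wolfowitz \cite{Wo}, divergences from a smoothed or grouped sample \cite{Be}, and decomposable pseudodistances \cite{BHHJ,BV}. Our main result, Theorem \ref{main}, is that every model-free criterion fails on some curved exponential family. There the estimator is far from the true distribution with a probability whose supremum over the model tends to one. We assume continuity of the criterion in total variation, and a positive tolerance in the minimization, which may tend to zero arbitrarily fast. We assume no additivity, symmetry, invariance or Fisher consistency. The model is correctly specified and does not depend on $n$.

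Theorem \ref{dual} then decides which dual estimators succeed on all exponential families. For $\varphi$ of class $C^2$ with $\varphi''>0$, they are exactly those for which $x\varphi'(x)-\varphi(x)$ is bounded. All the others fail on some full family with at most three parameters. Thus the inner supremum provides a guarantee which no continuous model-free criterion can provide.

Examples in which a particular criterion fails are classical; see \cite{Ba,LC,Bi} for the MLE, \cite{DoL} for some minimum distance estimators, and \cite[Chapter 6]{DL}. They motivated estimators built from tests between members of the model. These include the estimator of Yatracos \cite{Ya}, which is uniformly consistent on exponential families \cite[Chapter 8]{DL}, the $\rho$-estimators \cite{BBS,BB,BC}, and the recent estimator of Compton and Li \cite{CL}. All of them use a criterion which depends on the model. We know of no earlier proof that this dependence is necessary in exponential families of fixed dimension. The failure of empirical risk minimization in some learnable problems \cite{SSSS} is similar in spirit, but concerns one given criterion. The positive half of Theorem \ref{dual} is obtained by the method of \cite{BBS}. The robustness of dual criteria has been examined in \cite{AM,GLYZ}.

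The proof of Theorem \ref{main} starts from a fact of social choice theory: a preference shared by all voters but one may be cyclic \cite{Gr}. Here the voters are the observations. A single cycle would only give a small probability of failure. In Section 2 we use the multidimensional Szemer\'edi theorem to show that every ranking fails almost always, even when the competitors lie in a space of dimension three. Section 3 turns this into a statistical model, and Section 4 treats dual estimators.

The parameter sets in Theorem \ref{main} are proper subsets of the natural parameter space. We do not know whether every model-free criterion also fails on a full family.

\subsection{Notation}

We write $Pg=\int g\,dP$, $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and
\[
h^2(P,Q):=1-\int\sqrt{dP\,dQ},
\]
where the integral is called the affinity. The sample $X=(X_1,\dots,X_n)$ is i.i.d., with empirical measure $\Pn$.

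An exponential family of dimension $d\ge1$ has densities
\[
p_\theta(x)=\exp\left[\theta'T(x)-C(\theta)\right]
\]
with respect to a measure $\lambda$, where $T$ takes values in $\R^d$. Its natural parameter space is $\{\theta:C(\theta)<\infty\}$. An \emph{exponential model} is obtained by restricting $\theta$ to a nonempty subset $\Theta$ of this space. It is \emph{full} if $\Theta$ is the whole space, and \emph{curved} otherwise. The family is \emph{minimal} if $T$ is not concentrated on a hyperplane.

Given tolerances $\eta_n>0$, a random criterion $\Delta_n(\theta)$ is \emph{uniformly consistent} on the model if, for all $\eps>0$,
\begin{equation}\label{uc}
\sup_{\theta_T\in\Theta}P_{\theta_T}^n\Big\{\inf_{\theta:\,h^2(P_\theta,P_{\theta_T})\ge\eps}\Delta_n(\theta)\le\inf_{\theta\in\Theta}\Delta_n(\theta)+\eta_n\Big\}\longrightarrow0 .
\end{equation}
Outer probabilities are understood where needed.

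Throughout, $\varphi$ is of class $C^2$ on $(0,\infty)$, with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$. Put $\phi(\theta,\alpha):=\int\varphi(p_\theta/p_\alpha)\,dP_\alpha$ and $\vs(r):=r\varphi'(r)-\varphi(r)$. The function $\vs$ is strictly increasing and vanishes at $1$. By convexity,
\begin{equation}\label{conv}
\varphi'(r)\le\vs(r)\le r\varphi'(r).
\end{equation}
As in \cite{Br}, let
\[
M_n(\theta,\alpha):=\int\varphi'\Big(\frac{p_\theta}{p_\alpha}\Big)dP_\theta-\Pn\,\vs\Big(\frac{p_\theta}{p_\alpha}\Big).
\]
The \emph{dual criterion} is $\Delta_n^\varphi(\theta):=\sup_\alpha M_n(\theta,\alpha)$, where $\alpha$ runs over the points of $\Theta$ for which the integral converges absolutely. It is nonnegative, since $M_n(\theta,\theta)=0$.

\subsection{Examples of criteria}

We only need to evaluate a model-free criterion on histogram-like distributions. Fix probability measures $\nu_0,\nu_1,\dots$ carried by disjoint measurable sets, which we call \emph{cells}. They may be point masses, uniform laws on disjoint intervals, or disjoint translates of a smooth density. A \emph{mixture} is a probability measure $\sum_yw_y\nu_y$. It \emph{charges} $x=(x_1,\dots,x_n)$ if each $x_i$ lies in a cell of positive mass. Our only requirement is that, for some choice of the $\nu_y$,

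\medskip
\noindent(\textbf{C})\quad\parbox[t]{0.9\textwidth}{$D_n(P,x)$ is measurable in $x$, and for each $x$ the map $P\mapsto D_n(P,x)$ is finite and continuous in total variation on the set of mixtures which charge $x$.}
\medskip

Condition (\textbf{C}) holds for the negative log-likelihood and for its trimmed or median versions. It holds for the Kolmogorov and Cram\'er--von Mises distances from $\Pn$, for discrepancies defined by a bounded kernel, and for the Hellinger distance from any density estimator which does not use the model. For density power divergences, take disjoint translates of a bounded density as the $\nu_y$. For Wasserstein distances, take the cells in a bounded set.

As for dual criteria, the power divergence of index $\gamma$ has $\vs(r)=(r^\gamma-1)/\gamma$. For $\gamma=0$ it has $\vs(r)=\log r$ and gives the MLE. The Jensen--Shannon divergence has $\vs(r)=\log((1+r)/2)$. All these functions are unbounded. The Vincze--Le Cam divergence has a bounded one:
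\[
\varphi(r)=\frac{(r-1)^2}{r+1},\qquad \vs(r)=\frac{4r^2}{(r+1)^2}-1 .
\]

\section{Cycles for an arbitrary ranking}

In this section $v\in\R^n$ stands for the log-densities of a candidate at the $n$ observations, and $\Phi(v)$ for its score, small values being preferred. Observation $i$ also carries a random mark $s_i$. A competitor adds to the log-density a quadratic function $f$ of the mark. We write $f(s)=(f(s_1),\dots,f(s_n))$.

\begin{lemma}\label{cycle}
Let $n\ge1$ and $\eps,\delta\in(0,1)$. There exist a probability $\kappa$ on a finite set of at least three positive integers (the marks), a finite set $\mathcal F$ of polynomials of degree at most two, and finite sets $W^\circ\subset W\subset\R$, with the following properties.
\begin{enumerate}
\item[(a)] For all $f\in\mathcal F$ we have $\int e^f\,d\kappa\le\delta$, and $W^\circ+f(\sigma)\subset W$ for all marks $\sigma$.
\item[(b)] Let $\Phi:W^n\to\R$ be any function. Let $v$ be uniform on $W^n$ and let $s\sim\kappa^n$ be independent of $v$. With probability at least $1-\eps$, we have $v\in(W^\circ)^n$ and $\Phi(v+f(s))\le\Phi(v)$ for some $f\in\mathcal F$.
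\end{enumerate}
\end{lemma}

\begin{proof}
Put $\beta:=\frac12(\eps/2)^{2^n}$. The theorem of Furstenberg and Katznelson \cite{FK} states that for every finite $E\subset\mathbb Z^n$ there is an integer $S$ such that every subset of $\{1,\dots,S\}^n$ of density at least $\beta$ contains a set $z+tE$, with $t\ge1$ an integer. Fix such an $S$ for
\[
E=\{0,\ e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_n\}.
\]
Then $t\le S$, and $S$ depends on $n$ and $\eps$ only.

\emph{The marks.} Choose integers $G\ge2n^2/\beta$ and $c\ge1$ with $(e+1)e^{-c}\le\delta$. Starting from $\Lambda_0=m_0=1$, define for $g=1,\dots,G$
\[
\Lambda_g:=2n(c+\Lambda_{g-1}m_{g-1}^2),\quad
\Sigma_g:=\big\{m_{g-1}(2S\Lambda_g)^j:1\le j\le\lceil e^{S\Lambda_g}\rceil\big\},\quad m_g:=\max\Sigma_g .
\]
The elements of $\Sigma_g$ are the marks of class $g$. Under $\kappa$ the class is uniform, and the mark is uniform within its class. Let
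\begin{equation}\label{q}
q_\sigma(s):=\frac s\sigma\Big(2-\frac s\sigma\Big).
\end{equation}
If $\sigma\in\Sigma_g$ and $s$ is a mark, then
\begin{equation}\label{qb}
q_\sigma(\sigma)=1,\qquad 0\le q_\sigma(s)\le\frac1{S\Lambda_g}\ \text{ if }s<\sigma,\qquad -s^2\le q_\sigma(s)\le0\ \text{ if }s>\sigma .
\end{equation}
Hence, for $0\le L\le\Lambda_g$ and $1\le t\le S$,
\begin{equation}\label{mgf}
\int e^{t(Lq_\sigma-c)}\,d\kappa\le e^{-c}\big(e+\kappa(\sigma)e^{S\Lambda_g}\big)\le\delta .
\end{equation}

\emph{The polynomials.} A \emph{box} is a product $\prod_{i=1}^n\{a_i,b_i\}$ of pairs of marks $a_i<b_i$ such that the $2n$ classes are distinct. Let $s^{(j)}$ be the vertex with coordinate $b_j$ in position $j$ and $a_i$ in each position $i\neq j$. Let $\lambda_i:=\Lambda_g$, where $g$ is the class of $b_i$. We claim that there are rational numbers $L_j\in[0,\lambda_j]$ such that the polynomials $f_j:=L_jq_{b_j}-c$ satisfy
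\begin{equation}\label{zero}
\sum_{j=1}^nf_j(s^{(j)})=0\quad\text{in }\R^n .
\end{equation}
Equation \eqref{zero} reads
\begin{equation}\label{fix}
L_i=nc-\sum_{j\ne i}L_j\,q_{b_j}(a_i),\qquad 1\le i\le n .
\end{equation}
Fix $i$ and let $g$ be the class of $b_i$. If $a_i<b_j$, then $0\le\lambda_jq_{b_j}(a_i)\le1$ by \eqref{qb}. If $a_i>b_j$, then the classes of $a_i$ and $b_j$ are less than $g$, so that $0\le-\lambda_jq_{b_j}(a_i)\le\Lambda_{g-1}m_{g-1}^2$. The right side of \eqref{fix} therefore maps $\prod_i[0,\lambda_i]$ into itself, and its linear part has norm at most $1/2$ for the norm $\max_i|L_i|/\lambda_i$. So \eqref{fix} has a unique solution, which lies in $\prod_i[0,\lambda_i]$ and is rational.

Let $\mathcal F$ consist of all $tf_j$, over all boxes, all $j$, and $t=1,\dots,S$. The values of these polynomials at the marks lie in $R^{-1}\mathbb Z\cap[-F,F]$ for some positive integers $R,F$. Let $W:=\{1/R,\dots,m/R\}$, and let $W^\circ$ consist of its points at distance at least $nF$ from both ends. Take $m$ so large that $|W^\circ|^n\ge(1-\eps/2)|W|^n$. Then (a) follows from \eqref{mgf}.

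\emph{The cycle.} Call $(v,s)$ \emph{stable} if $v\in(W^\circ)^n$ and $\Phi(v+f(s))>\Phi(v)$ for all $f\in\mathcal F$. Suppose that (b) fails. Then $(v,s)$ is stable with probability at least $\eps/2$. Let $s^0,s^1$ be independent copies of $s$. We use the box argument of Erd\H os \cite{Er}: apply the Cauchy--Schwarz inequality once for each coordinate of $s$. It shows that with probability at least $(\eps/2)^{2^n}=2\beta$, the pair $(v,s)$ is stable for all $s\in\prod_i\{s_i^0,s_i^1\}$. This product fails to be a box with probability at most $2n^2/G\le\beta$. Hence there is a box such that
\[
A:=\{v:(v,s)\text{ is stable for all vertices $s$ of the box}\}
\]
has density at least $\beta$ in $W^n$.

Let $u_j:=f_j(s^{(j)})$ be the vectors attached to this box. For $z\in\{1,\dots,S\}^n$ the coordinates of $\sum_jz_ju_j$ are at most $nF$ in absolute value. Since $A\subset(W^\circ)^n$, exactly $|A|$ points $v\in W^n$ satisfy $v+\sum_jz_ju_j\in A$. By averaging, there is a $v$ for which the set of such $z$ has density at least $\beta$. This set contains some $z+tE$. We obtain points $w_0,\dots,w_n$ of $A$ with $w_j=w_{j-1}+tf_j(s^{(j)})$. Stability gives
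\[
\Phi(w_0)<\Phi(w_1)<\dots<\Phi(w_n).
\]
But $w_n=w_0$ by \eqref{zero}, a contradiction.
\end{proof}

\section{Model-free estimators in curved exponential families}

The aim of this section is the following theorem.

\begin{theorem}\label{main}
Let $(D_n)$ be model-free criteria satisfying (\textbf{C}), and let $(\eta_n)$ be any positive numbers.
\begin{enumerate}
\item[(i)] There exist a minimal exponential family with natural parameter space $\R^3$, a closed discrete set $\Theta\subset\R^3$ and points $\theta_n\in\Theta$ such that $\inf_{\theta\in\Theta\setminus\{\theta_n\}}h^2(P_\theta,P_{\theta_n})\to1$ and
\[
P_{\theta_n}^n\Big\{\inf_{\theta\in\Theta\setminus\{\theta_n\}}D_n(P_\theta,X)\le D_n(P_{\theta_n},X)+\eta_n\Big\}\longrightarrow1 .
\]
\item[(ii)] There exist a minimal exponential family with natural parameter space $\R^4$ and a connected simple $C^\infty$ curve $\Theta\subset\R^4$ on which, for $\Delta_n(\theta)=D_n(P_\theta,X)$ and $\eps=1/2$, the left side of \eqref{uc} tends to $1$.
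\end{enumerate}
In both cases the criterion is not uniformly consistent.
\end{theorem}

We first treat a fixed sample size. This step needs neither continuity nor a tolerance.

\begin{proposition}\label{prop}
Let $n\ge1$ and $\eps\in(0,1)$. Let $D(P,x)$ be any real function, measurable in $x$, defined when the mixture $P$ charges $x=(x_1,\dots,x_n)$. There exist finite mixtures $P_0,\dots,P_K$ of cells taken from any prescribed infinite collection, such that:
\begin{enumerate}
\item[(a)] $h^2(P_0,P_k)\ge1-\eps$ for all $k\ge1$;
\item[(b)] with $P_0^n$-probability at least $1-\eps$, some $P_k$ with $k\ge1$ charges $X$ and satisfies $D(P_k,X)\le D(P_0,X)$;
\item[(c)] for each $\tau>0$ there are a minimal three-dimensional exponential family on the same finitely many cells, with $T$ constant on cells and $T_3\le-1$, and distinct points $b_0,\dots,b_K\in\R^2$, such that $\|P_{(b_k,|b_k|^2)}-P_k\|\le\tau$ for all $k$.
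\end{enumerate}
\end{proposition}

\begin{proof}
The criterion sees the whole of $P$, and not only its density at the observations. We therefore draw the $P_k$ at random, in such a way that they all have the same law away from the sample. It is enough to take $\eps\le1/2$ and to prove the result with $7\eps$ in place of $\eps$.

\emph{A random model.} Apply Lemma \ref{cycle} with $\delta=\eps^2$. Let $f_1,\dots,f_K$ be a list in which each element of $\mathcal F$ appears $J:=\lceil\eps^{-2}\rceil$ times, and let $f_0:=0$. Define a probability $\mu$ on $W\cup\{-\infty\}$ by $\mu(w)=\rho e^{-w}$ for $w\in W$, where $\rho>0$ is so small that $(K+1)\mu(W)\le\eps^2$. For $w\in W$ put
\[
\mu_k(w):=\sum_{v\in W^\circ}\sum_s\mu(v)\kappa(s)\,\mathbf 1\{v+f_k(s)=w\}.
\]
Thus $\mu_0$ is the restriction of $\mu$ to $W^\circ$. In each nonzero term $\mu(v)=\mu(w)e^{f_k(s)}$, so
\begin{equation}\label{muk}
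\mu_k(w)\le\eps^2\mu(w),\qquad k\ge1 .
\end{equation}
Take $N$ cells. Independently, give each cell $y$ one of the following types, which determines its levels $\ell_0(y),\dots,\ell_K(y)$.
\begin{itemize}
\item \emph{Shared type} $(v,s)$, with $v\in W^\circ$, has probability $\mu(v)\kappa(s)$. Here $\ell_k(y)=v+f_k(s)$ for all $k$.
\item \emph{Private type} $(k,w)$, with $0\le k\le K$ and $w\in W$, has probability $\mu(w)-\mu_k(w)$. Here $\ell_k(y)=w$ and the other levels are $-\infty$.
\item The \emph{empty type} has the remaining probability. All its levels are $-\infty$.
\end{itemize}
For each $k$ the levels $\ell_k(y)$ are i.i.d.\ with law $\mu$. For a vector of levels $\ell$ let
\[
Z(\ell):=\sum_ye^{\ell(y)},\qquad P[\ell]:=Z(\ell)^{-1}\sum_ye^{\ell(y)}\nu_y ,
\]
with an arbitrary definition if $Z(\ell)=0$. Put $P_k:=P[\ell_k]$.

As $N\to\infty$, $Z(\ell_k)/N\to\rho|W|$ in probability. For $k\ge1$ the mass of the shared cells under $P_k$ tends to $\sum_w\mu_k(w)e^w/(\rho|W|)$, which is at most $\eps^2$ by \eqref{muk}. Only shared cells are charged by both $P_0$ and $P_k$. So, with probability tending to one,
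\begin{equation}\label{good}
h^2(P_0,P_k)\ge1-2\eps\ \text{ for all }k\ge1,\ \text{ and all types of positive probability occur.}
\end{equation}

\emph{The joint law of the model and the sample.} Draw $X$ from $P_0^n$, and let $y_i$ be the cell of $X_i$. Compare this experiment with the following \emph{planted} one. Choose distinct cells $y_1,\dots,y_n$ uniformly and draw $X_i\sim\nu_{y_i}$. Draw the types of these cells independently, from the above law multiplied by the density $e^{\ell_0}/(\rho|W|)$. Draw the other types as before. On the support of the planted law, the density of the original law with respect to it is
\[
N(N-1)\cdots(N-n+1)\,(\rho|W|)^n/Z(\ell_0)^n .
\]
This tends to $1$ in planted probability. Hence the total variation distance between the two laws tends to zero.

We work under the planted law. Given $X$, the vector $v:=(\ell_0(y_i))_i$ is uniform on $W^n$. If $v_i\in W^\circ$, then $y_i$ is shared and has an independent mark $s_i\sim\kappa$. Otherwise let $s_i\sim\kappa$ be an auxiliary independent mark.

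For $w\in W^n$ consider the law of $D(P[\ell],X)$ when $X$ is fixed, $\ell(y_i)=w_i$ for all $i$, and the other levels are i.i.d.\ with law $\mu$. Let $\Phi_X(w)$ be its smallest $\eps$-quantile. By Lemma \ref{cycle}, applied conditionally on $X$, with probability at least $1-\eps$ all the $y_i$ are shared and some $f\in\mathcal F$ satisfies
\begin{equation}\label{better}
\Phi_X(v+f(s))\le\Phi_X(v).
\end{equation}
Condition on such a triple $(X,v,s)$ and fix such an $f$. By the definition of the quantile,
\begin{equation}\label{truth}
D(P_0,X)\ge\Phi_X(v)
\end{equation}
with probability at least $1-\eps$. For the $J$ indices $k\ge1$ with $f_k=f$, the events
\[
E_k:=\{D(P_k,X)\le\Phi_X(v+f(s))\}
\]
have a common probability $p\ge\eps$.

\emph{The events $E_k$ are almost uncorrelated.} Let $k\ne l$ be two of these indices and let $y$ be a cell outside the sample. Let $g,\tilde g$ be functions on $W\cup\{-\infty\}$. After subtracting constants we may assume that they vanish at $-\infty$. By \eqref{muk} and $\mu(W)\le\eps^2$,
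\[
\big|\operatorname{Cov}\big(g(\ell_k(y)),\tilde g(\ell_l(y))\big)\big|
=|\mu_k(g\tilde g)-\mu(g)\mu(\tilde g)|\le2\eps^2\sqrt{\mu(g^2)\mu(\tilde g^2)} .
\]
Moreover $\operatorname{Var}_\mu g\ge(1-\eps^2)\mu(g^2)$. So the maximal correlation between $\ell_k(y)$ and $\ell_l(y)$ is at most $3\eps^2$. For independent pairs $(U_y,V_y)$, the maximal correlation between the vectors $(U_y)$ and $(V_y)$ is the largest of the maximal correlations of the pairs \cite{Wi}. Thus $\operatorname{Cov}(\mathbf 1_{E_k},\mathbf 1_{E_l})\le3\eps^2p$. By Chebyshev's inequality, the probability that no $E_k$ occurs is at most
\[
(1/J+3\eps^2)/p\le4\eps .
\]

Together with \eqref{better} and \eqref{truth}, this shows that the event in (b) has planted probability at least $1-6\eps$. For large $N$, this event and \eqref{good} hold together with probability at least $1-7\eps$ under the original law. Some realization of the types therefore satisfies \eqref{good} and gives this event a $P_0^n$-probability at least $1-7\eps$. We fix this realization.

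\emph{The exponential family.} Write $f_k(s)=a_k'(s,s^2)-c_k$ with $a_k\in\R^2$. Choose distinct points $b_k$ close to $a_k$, and a large number $\Lambda$. Discard the empty cells. Define $\lambda=\sum_y\lambda_y\nu_y$ and $T$ by
\[
\begin{array}{lll}
\lambda_y=e^v, & T=(s,s^2,0) & \text{on a shared cell of type }(v,s),\\[2pt]
\lambda_y=e^{w+c_k-\Lambda|b_k|^2},\quad & T=\Lambda(2b_k,-1)\quad & \text{on a private cell of type }(k,w).
\end{array}
\]
At $\theta=(b_l,|b_l|^2)$ the weight $\lambda_ye^{\theta'T}$ of the private cell is $\exp(w+c_k-\Lambda|b_k-b_l|^2)$. That of the shared cell is $\exp(v+b_l'(s,s^2))$. Let first $\Lambda\to\infty$ and then $b_k\to a_k$ for all $k$. The weight of every cell $y$ tends to $e^{\ell_l(y)+c_l}$, so $P_\theta$ tends to $P_l$. The family is minimal, because three different marks and a private cell occur. Finally, subtracting $1$ from $T_3$ does not change the family and gives $T_3\le-1$.
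\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Split the cells into disjoint infinite collections, one for each $n$. Apply Proposition \ref{prop} to $D_n$ on the $n$-th collection, with $\eps=1/(n+1)$. Denote the resulting mixtures by $P_{n,k}$, and call their cells block $n$. By (\textbf{C}) there is $\tau_n\in(0,n^{-2}]$ such that, with $P_{n,0}^n$-probability at least $1-2/n$, there is $k\ge1$ for which
\begin{equation}\label{robust}
D_n(P',X)\le D_n(P,X)+\eta_n\quad\text{whenever }\|P'-P_{n,k}\|\le2\tau_n,\ \|P-P_{n,0}\|\le2\tau_n .
\end{equation}
Here $P$ and $P'$ are mixtures. Apply part (c) with $\tau=\tau_n$. It gives points $b_{n,k}$ and weights $w_y(\theta)=\lambda_ye^{\theta'T(y)}$ for the cells of block $n$.

For $B\in\R^2$ consider the invertible affine map
\[
A_B(b,z):=(b-B,\ z-2B'b+|B|^2),
\]
which sends $(B+b,|B+b|^2)$ to $(b,|b|^2)$. Give cell $y$ of block $n$ the weight $w_y(A_{B_n}\theta)$, whose logarithm is affine in $\theta$. Let $H_n(\theta)$ be the total weight of the block, and put
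\[
\theta_{n,k}:=(B_n+b_{n,k},\,|B_n+b_{n,k}|^2).
\]
The number $H_n(\theta_{n,k})$ does not depend on $B_n$. Since $T_3\le-1$, we have $H_n\to0$ uniformly on compact sets as $|B_n|\to\infty$. For the same reason, $H_m(b,|b|^2)\to0$ as $|b|\to\infty$ when $B_m$ is fixed. We can therefore choose $B_1,B_2,\dots$ successively so that $|\theta_{n,k}|\ge n$, so that $H_n(\theta)\le2^{-n}$ for $|\theta|\le n$, and so that
\begin{equation}\label{glue}
H_m(\theta_{n,k})\le2^{-m}\tau_nH_n(\theta_{n,k})\qquad\text{for all }m\ne n\text{ and all }k .
\end{equation}
Then $\sum_nH_n$ is finite everywhere. The normalized weights define a minimal exponential family with natural parameter space $\R^3$. Let $\Theta$ consist of all the $\theta_{n,k}$, and let $\theta_n:=\theta_{n,0}$.

By \eqref{glue}, $\|P_{\theta_{n,k}}-P_{n,k}\|\le2\tau_n$. In particular $\|P_{\theta_n}^n-P_{n,0}^n\|\le2/n$, and \eqref{robust} gives the statement on probabilities. By part (a) of the proposition, $\min_{k\ge1}h^2(P_{\theta_{n,k}},P_{\theta_n})\to1$. For $m\ne n$, \eqref{glue} shows that $P_{\theta_{m,k}}$ gives mass at most $2^{-n}$ to block $n$. Its affinity with $P_{\theta_n}$ is thus at most $2^{-n/2}+\sqrt{\tau_n}$. This proves (i).

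(ii) Set the cell of $\nu_0$ aside. Put $u_n:=1/(100n^2)$ and
\[
\widetilde D_n(P,x):=\min_{u_n\le u\le0.9}D_n\big((1-u)P+u\nu_0,\,x\big).
\]
By compactness these criteria satisfy (\textbf{C}) on the remaining cells. Apply the construction of (i) to them, with tolerances $\eta_n/2$. The distributions
\[
Q_{\theta,u}:=(1-u)P_\theta+u\nu_0,\qquad(\theta,u)\in\R^3\times(0,1),
\]
form a minimal four-dimensional exponential family. Its fourth statistic is the indicator of the cell of $\nu_0$, and $(\theta,u)$ is a smooth system of coordinates on its natural parameter space $\R^4$.

Consider the segments $I_{n,k}:=\{\theta_{n,k}\}\times[u_n,0.9]$. Choose disjoint open neighborhoods $U_{n,k}$ of these segments, on which $h(P_\theta,P_{\theta_{n,k}})\le0.1$. By (\textbf{C}) we may take $U_{n,0}$ so small that, with $P_{\theta_n}^n$-probability at least $1-1/n$,
\begin{equation}\label{near}
\inf_{U_{n,0}}D_n(Q_{\theta,u},X)\ge\widetilde D_n(P_{\theta_n},X)-\eta_n/2 .
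\end{equation}
Let $\Gamma$ be a simple $C^\infty$ curve which visits the segments in turn. It runs down $I_{n,k}$, climbs back inside $U_{n,k}$, and travels to the next segment within the region $u>0.9$.

Take $Q_{\theta_n,u_n}$ as the true distribution. Its $n$-fold product is within $nu_n\to0$ of $P_{\theta_n}^n$. Its affinity with $Q_{\theta,u}$ is at most
\[
\sqrt{1-u}\,\big(1-h^2(P_\theta,P_{\theta_n})\big)+\sqrt{u_n}.
\]
For large $n$ this is less than $1/2$ on $\Gamma\setminus U_{n,0}$, because there either $u>0.9$ or $h(P_\theta,P_{\theta_n})\ge0.9-o(1)$. Finally, by (i) and \eqref{near}, with probability tending to one
\[
\inf_{\Gamma\setminus U_{n,0}}D_n(Q_{\theta,u},X)\le\widetilde D_n(P_{\theta_n},X)+\eta_n/2\le\inf_{U_{n,0}}D_n(Q_{\theta,u},X)+\eta_n .
\]
This proves (ii), with $\Theta$ the image of $\Gamma$ in the natural parameter space.
\end{proof}

\section{Minimum dual divergence estimators in exponential families}

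We now determine which dual criteria avoid the obstruction of Theorem \ref{main}.

\begin{theorem}\label{dual}
Let $\varphi$ be of class $C^2$ on $(0,\infty)$, with $\varphi''>0$ and $\varphi(1)=\varphi'(1)=0$, and let $\eta_n=n^{-2}$. The dual criterion is uniformly consistent on every exponential model if and only if $\vs$ is bounded. The same equivalence holds with full models only. More precisely:
\begin{enumerate}
\item[(a)] Assume that $\vs$ is bounded. Consider any exponential model of dimension $d$, a sample from any distribution $Q$, and $\xi>0$. With probability at least $1-e^{-\xi}$, every $\theta$ with $\Delta_n^\varphi(\theta)\le\inf\Delta_n^\varphi+2/n$ satisfies
\[
h^2(Q,P_\theta)\le A\Big[\inf_{\alpha\in\Theta}h^2(Q,P_\alpha)+\frac{d\log(en)+\xi}{n}\Big],
\]
where $A$ depends on $\varphi$ only.
\item[(b)] Assume that $\vs$ is unbounded and $\varphi'(\infty)<\infty$. There are a full exponential model with $\Theta=\R^3$, points $\theta_n$ and numbers $\delta_n\to0$ with the following property. With $P_{\theta_n}^n$-probability at least $1/e-o(1)$, $\inf\Delta_n^\varphi$ is finite and every $\theta$ with $\Delta_n^\varphi(\theta)\le\inf\Delta_n^\varphi+n^{-2}$ satisfies $h^2(P_\theta,P_{\theta_n})\ge1-\delta_n$.
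\item[(c)] Assume that $\varphi'(\infty)=\infty$. In the full Bernoulli model, $\Delta_n^\varphi$ is identically $+\infty$ on the sample with no success.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Constants $A_i$ depend on $\varphi$ only. By \eqref{conv}, $\varphi(r)\le(1+r)\sup|\vs|$. Since $r\varphi'=\vs+\varphi$, every $\alpha\in\Theta$ is allowed in the supremum. With $g_{\theta,\alpha}:=\vs(p_\theta/p_\alpha)$ we have
\begin{equation}\label{two}
M_n(\theta,\alpha)=\phi(\theta,\alpha)+(P_\alpha-\Pn)g_{\theta,\alpha}
=-P_\theta(\vs-\varphi')\Big(\frac{p_\theta}{p_\alpha}\Big)+(P_\theta-\Pn)g_{\theta,\alpha}.
\end{equation}
There is $c>0$ such that, for all $r>0$,
\begin{equation}\label{curv}
(\vs-\varphi')(r)\ge c\,\vs(r)^2,\qquad\varphi(r)\ge c\,\vs(r)^2+c(\sqrt r-1)^2 .
\end{equation}
Indeed $(\vs-\varphi')(r)=\int_1^r(u-1)\varphi''(u)\,du$. Both left sides are therefore of exact order $(r-1)^2$ near $1$ and bounded away from zero elsewhere. Also $\varphi$ grows at least linearly at infinity, and $\vs$ is bounded.

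The functions $g_{\theta,\alpha}$ belong to $\mathcal G:=\{\vs(e^{t+u'T}):t\in\R,\ u\in\R^d\}$. This is a bounded VC-subgraph class of index at most $d+3$ \cite[Lemmas 2.6.15 and 2.6.18]{VW}. For $r\ge d\log(en)$ let
\[
Z_r:=\sup\{n|(\Pn-Q)g|:g\in\mathcal G,\ nQg^2\le r\}.
\]
The maximal inequality for such classes gives $EZ_r\le A_1\sqrt{rd\log(en)}$; see for instance \cite[Theorem 2]{BC}. Bousquet's inequality \cite{Bo} gives $Z_r\le2EZ_r+A_2(\sqrt{ry}+y)$ with probability at least $1-e^{-y}$. Apply it with $r=2^jA_3(d\log(en)+\xi)$ and $y=\xi+j+1$, for all $j\ge0$. If $A_3$ is large, then with probability at least $1-e^{-\xi}$ we have $Z_r\le cr/8$ for all these $r$. Hence
\[
|(\Pn-Q)g|\le\frac c4\,Qg^2+A_4\frac{d\log(en)+\xi}{n}\qquad\text{for all }g\in\mathcal G .
\]
For any probability $P$, write $dQ-dP=(\sqrt{dQ}-\sqrt{dP})^2+2\sqrt{dP}(\sqrt{dQ}-\sqrt{dP})$. This yields $|(Q-P)g|\le\frac c2Pg^2+A_5h^2(P,Q)$ and $Qg^2\le2Pg^2+A_5h^2(P,Q)$. So on the same event, for all $\theta_0\in\Theta$ and $g\in\mathcal G$,
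\[
|(\Pn-P_{\theta_0})g|\le c\,P_{\theta_0}g^2+R,\qquad R:=A_6\Big[h^2(Q,P_{\theta_0})+\frac{d\log(en)+\xi}{n}\Big].
\]
By \eqref{two} and \eqref{curv},
\[
\Delta_n^\varphi(\theta_0)\le R,\qquad\Delta_n^\varphi(\theta)\ge M_n(\theta,\theta_0)\ge2c\,h^2(P_\theta,P_{\theta_0})-R .
\]
An approximate minimizer thus satisfies $c\,h^2(P_\theta,P_{\theta_0})\le R+1/n$. The triangle inequality gives the result.
\end{proof}

\begin{proof}[Proof of (b)]
Put $a:=\varphi'(\infty)$ and $\psi(t):=\vs(e^t)$. In \emph{case I}, $\psi(-\infty)=-\infty$. In \emph{case II}, $\psi(-\infty)$ is finite and $\psi(+\infty)=+\infty$. Choose $\eps_n\in(0,1)$ tending to zero so slowly that $\psi(\log\eps_n)-\psi(-\infty)>2/n$ for large $n$.

\emph{The family.} For $j\ge3$ let $s_j:=1/j!$ and $t_j:=(\log j)^{1/4}$. Choose $B_j\to\infty$ with $0<B_j\le t_j^2/2$. In case I, let $B_j$ grow so slowly that $\psi(-2B_j)/\psi(1-t_j)\to0$. Put $R_j:=(\log j)/(2B_j)$, so that $R_j\ge t_j^2$ and $R_j=o(\log j)$.

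Let $I$ be an infinite set of integers $j\ge3$ with $\sum_{j\in I}1/j\le1$, to be chosen later. The sample space consists of two points $\mathsf o,\mathsf b$ and of points $x_j,y_j$ for $j\in I$. For $\theta=(a_1,a_2,\beta)$ write $q(s)=a_1s+a_2s^2$. Let $P_\theta$ be proportional to the weights
\[
w(\mathsf o)=1,\qquad w(\mathsf b)=e^\beta,\qquad w(x_j)=j^{-1}e^{q(s_j)},\qquad w(y_j)=j^{-3/2}e^{2q(s_j)-R_j\beta}.
\]
They are summable for every $\theta\in\R^3$. We write $p_\theta$ for the probability mass function. Every member $p$ of the family satisfies
\begin{equation}\label{toric}
p(x_j)^2=j^{-1/2}\,p(y_j)\,p(\mathsf o)\,\big(p(\mathsf b)/p(\mathsf o)\big)^{R_j}.
\end{equation}

Fix a large $n$. Consider a sample with $n-1$ observations at $\mathsf o$ and one at $x_k$. In the next two steps $k\to\infty$, and all estimates are uniform in $I$.

\emph{An upper bound for $\inf\Delta_n^\varphi$.} Define $\theta^*$ by $q=u\,q_{s_k}$, with $q_\sigma$ as in \eqref{q}, and by
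\[
\beta=\frac{R_kB_k+\log R_k-2\log(n-1)}{R_k-1}\sim B_k,\qquad u=\log k+\beta-\log(n-1)\sim\log k .
\]
Then $w(x_k)=e^\beta/(n-1)$ and $w(y_k)=e^\beta/R_k$. Moreover $q(s_j)\le0$ for $j<k$, and $q(s_j)\le2u/(k+1)$ for $j>k$. So the points other than $\mathsf b,x_k,y_k$ have bounded total weight. Consequently $p^*:=p_{\theta^*}$ satisfies, for large $k$,
\[
p^*(\mathsf b)=1-\frac1n+o(1),\quad p^*(x_k)=\frac1n+o(1),\quad p^*(y_k)\ge\frac1{3R_k},\quad p^*(\mathsf o)\ge e^{-2B_k}.
\]
For any $\alpha$ let $f:=\log(p^*/p_\alpha)$, and note that $f\ge\log p^*$. Since $\varphi'\le a$, in case I we obtain
\begin{equation}\label{upI}
\Delta_n^\varphi(\theta^*)\le a-\psi(-2B_k).
\end{equation}

In case II choose $H>0$ with $\psi(H)/n\ge a-\psi(-\infty)$. If $f(\mathsf o)>H$ or $f(x_k)>H$, then $M_n(\theta^*,\alpha)\le0$. Otherwise \eqref{toric} gives
\[
f(\mathsf b)=\Big(1-\frac1{R_k}\Big)f(\mathsf o)+\frac{2f(x_k)-f(y_k)}{R_k}\le\Big(1-\frac1{R_k}\Big)f(\mathsf o)+\frac{2H+\log(3R_k)}{R_k}.
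\]
As $\psi$ is increasing and continuous on the compact interval $[-\infty,H+1]$, it follows that $\psi(f(\mathsf b))\le\psi(f(\mathsf o))+o(1)$, uniformly in such $\alpha$. Use $\varphi'\le\vs$ at $\mathsf b$ and $x_k$, and $\varphi'\le a$ elsewhere. This yields
\[
M_n(\theta^*,\alpha)\le\Big(p^*(\mathsf b)-1+\frac1n\Big)\psi(f(\mathsf o))+\Big(p^*(x_k)-\frac1n\Big)\psi(f(x_k))+o(1).
\]
The function $\psi$ is bounded on $(-\infty,H]$. So in case II
\begin{equation}\label{upII}
\Delta_n^\varphi(\theta^*)=o(1).
\end{equation}

\emph{A lower bound when $p_\theta(\mathsf o)\ge\eps_n$.} For such $\theta$, \eqref{toric} gives $p_\theta(x_k)\le k^{-1/4+o(1)}$ uniformly. Define $\alpha$ by adding $t_kq_{s_k}$ to $q$ and $2t_k/R_k$ to $\beta$. The weights are multiplied by $e^g$, where $g(\mathsf o)=0$, $g(x_k)=t_k$, and
\[
g\le\omega_k:=\max\{2t_k/R_k,\ 4t_k/(k+1)\}=o(1)\quad\text{outside }x_k .
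\]
Hence $\log(p_\theta/p_\alpha)=z-g$, where $z:=\log P_\theta e^g$ lies in $[\log\eps_n,1]$ for large $k$. Also $\pi:=p_\alpha(x_k)=o(1)$. The ratio $p_\theta/p_\alpha$ is bounded away from zero, so $\alpha$ is allowed in the supremum. By the second inequality in \eqref{conv},
\begin{align*}
M_n(\theta,\alpha)&\ge(P_\alpha-\Pn)\,\psi(z-g)\\
&\ge\Big(\frac1n-\pi\Big)\big[\psi(z)-\psi(z-t_k)\big]-\big[\psi(z)-\psi(z-\omega_k)\big]\\
&\ge\Big(\frac1n-o(1)\Big)\big[\psi(\log\eps_n)-\psi(1-t_k)\big]-o(1).
\end{align*}
Compare this with \eqref{upI} or \eqref{upII}. By the choice of $B_k$ and $\eps_n$, there is $k_n$, independent of $I$, such that for $k\ge k_n$
\begin{equation}\label{bad}
\Delta_n^\varphi(\theta)\le\inf\Delta_n^\varphi+n^{-2}\quad\Longrightarrow\quad p_\theta(\mathsf o)<\eps_n .
\end{equation}

\emph{The true parameter.} Set $k_n:=3$ for the finitely many $n$ not covered above. By dominated convergence there is $\zeta_n>0$ such that
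\begin{equation}\label{small}
\sum_{3\le j<k_n}e^{-\zeta_ns_j}+\sum_{j\ge3}j^{-3/2}n^{2R_j}e^{-2\zeta_ns_j}\le n^{-2}.
\end{equation}
Choose $N_n\ge3$ with $e^{-\zeta_ns_j}\ge1/2$ for $j\ge N_n$. For $m\ge2$ let $I_m$ be a finite set of integers larger than $\max_{n\le2^{m+2}}N_n$, with $2^{-m}\le\sum_{j\in I_m}1/j\le2^{1-m}$. Take $I:=\bigcup_mI_m$. Then $\sum_{j\in I}j^{-1}e^{-\zeta_ns_j}\ge1/n$ for $n\ge8$. Increase $\zeta_n$ until equality holds; this preserves \eqref{small}.

Let $\theta_n:=(-\zeta_n,0,-2\log n)$. Under $P_{\theta_n}$ the point $\mathsf o$ has mass $1-1/n+O(n^{-2})$, and $\{x_k:k\ge k_n\}$ has mass $1/n+O(n^{-2})$. So the sample has the form required for \eqref{bad} with probability tending to $1/e$. When $p_\theta(\mathsf o)<\eps_n$, the affinity between $P_\theta$ and $P_{\theta_n}$ is at most $\sqrt{\eps_n}+O(n^{-1/2})$. This proves (b).
\end{proof}

\begin{proof}[Proof of (c) and of the equivalence]
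If $\theta$ and $\alpha$ have success probabilities $p$ and $r$, then on the sample with no success
\[
M_n(\theta,\alpha)=p\,\varphi'\Big(\frac pr\Big)+(1-p)\varphi'\Big(\frac{1-p}{1-r}\Big)-\vs\Big(\frac{1-p}{1-r}\Big).
\]
This tends to $+\infty$ as $r\to0$. When the true success probability is $n^{-2}$, this sample has probability tending to one, so \eqref{uc} fails. By \eqref{conv} the cases (a), (b) and (c) are exclusive and exhaustive, and the equivalence follows.
\end{proof}

\begin{remark}
The coincidence with the MLE stated in \cite{Br} cannot hold in all regular exponential families when $\vs$ is bounded. Take the family built in part (b) for the likelihood. For the samples considered there, with $k>\min I$, the mean of $T$ is interior to the convex hull of the support, so the MLE exists. It is far from the true distribution by (b), whereas by (a) the minimizers of a dual criterion with bounded $\vs$ are close to it. The argument in \cite{Br} examines derivatives at $\alpha=\theta_{ML}$ only, and does not control the supremum over all $\alpha$.
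\end{remark}

\end{document}
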